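# Greedy Attacks at Gradient Cost: Discrete Backpropagation and Deep Submodular Maximization in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on classifiers with discrete inputs usually choose between two tools. The gradient scores all substitutions in one backward pass, but carries no guarantee. Greedy search has a guarantee for submodular classifiers, but spends a forward pass on each substitution. We remove this tradeoff for networks with nonnegative weights and concave nondecreasing activations. For such a network of size $N$ and depth $L$, we estimate the true effect of every substitution and find a $(1-1/e-\varepsilon)$-optimal attack in time $N\exp(\tilde O(\sqrt L))$, up to logarithmic factors. This is $N^{1+o(1)}$ up to depth $(\log N)^{2-\Omega(1)}$, for every width and budget. For Bernstein activations such as $\log(1+z)$, the time is $\tilde O(N)$ at every depth, including recurrent networks. The ratio is optimal, and earlier general methods take quadratic time in the worst case. We also give lower bounds showing that neither gradient queries nor submodularity alone can deliver this speed.

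## 1 Introduction

An adversarial attack on a text classifier replaces a few words of a document in order to raise the score of a wrong label. Lei et al. [1] cast this as maximizing a set function. They argued that the function is submodular for simplified convolutional and recurrent networks, and asked for an attack that is both fast and provably effective. Two obstacles stand in the way.

The first is that greedy search is slow. Even the fastest submodular algorithms evaluate every candidate substitution. On a network of size $N$, this can cost order $N^2$.

The second is that a substitution is not an infinitesimal change. Backpropagation returns all partial derivatives in time $O(N)$, but one word can saturate many units, and the derivative then says little about its effect. Accordingly, the guarantee in [1] concerns plain greedy search, while the faster gradient-guided method proposed there is a heuristic.

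We overcome both obstacles for concave networks, also known as deep submodular functions. Our contributions are as follows.

We give a discrete counterpart of backpropagation, which estimates the finite differences of a network in all input coordinates at once. For arbitrary concave activations, its overhead is exponential only in about the square root of the depth. For Bernstein activations, a randomized backward pass satisfies an exact identity at every depth.

We turn these estimates into a $(1-1/e-\varepsilon)$-approximate attack. To our knowledge, this is the first almost-linear-time algorithm with this ratio for general deep submodular functions, even with two nonlinear layers.

We show that both internal access and concavity matter. A method that sees only values and input gradients needs linearly many passes when the budget is small. For signed ReLU networks that are merely promised to be submodular, essentially quadratic time is necessary under a standard hypothesis.

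## 2 Related Work

Gradient scores guide many discrete attacks [1, 2, 3], without approximation guarantees. General submodular algorithms reach $1-1/e-\varepsilon$ with a nearly linear number of *evaluations* [4, 5], each of which is a forward pass here.

Deep submodular functions are developed in [6]. Bai, Noble and Bilmes [7] maximize them by gradient ascent in quadratically many steps, with an instance-dependent ratio. Memoization [8] makes a marginal gain cheap when it affects few units, but with two layers a single input can affect almost all of them. Fahrbach, Liaee and Zadimoghaddam [9] accelerate activation-specific guarantees for one layer.

All marginal gains can be obtained together for special objectives. Examples are reachability sketches [10], reverse influence sampling [11], and influence on graphs of bounded treewidth [12]. These objectives are coverage functions. Recent sketches of neural computations [13, 14] use higher-order derivatives, which do not detect a nearby truncation.

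Several of our ingredients are borrowed. Composing Bernstein functions by subordination is classical [15], and related Laplace representations underlie the sketches of [16, 17]. Links between branching processes and electrical networks go back to [18], and continuation methods are familiar from $\ell_p$ regression [19]. Our outer optimization combines decreasing thresholds [4], block splitting [5], adaptive sequencing [20] and pipage rounding [21]. The main new ingredient is the estimator of Section 5.2.

## 3 Preliminary

**Substitutions.** A document comes with a set $E$ of candidate substitutions, each attached to a position. A set $S\subseteq E$ is *feasible* if it uses each position at most once and $|S|\le m$, where $1\le m\le|E|$. One candidate per position gives an ordinary cardinality constraint.

**Concave networks.** A concave network is a directed acyclic graph with sources $E$ and one output node. On input $S$, source $i$ has value $h_i=\mathbf 1[i\in S]$. Every other node computes
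$$h_v=\varphi_v(z_v),\qquad z_v=(Wh)_v=\sum_w W_{vw}h_w .$$
Here $W\ge0$, and $\varphi_v$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\varphi_v(0)=0$. The *size* $N$ counts nodes and edges. The *depth* $L\ge2$ bounds the number of nodes with $\varphi_v\ne\mathrm{id}$ on any path.

**Gain.** The output $F(S)$ is monotone and submodular [6]. That is, the marginal gain $F(i\mid S)=F(S\cup\{i\})-F(S)$ is nonnegative and nonincreasing in $S$. We assume $F(E)>0$.

**Gradient ratio.** Let $H_v$ be the value of $v$ on input $E$ when every activation is replaced by $z\mapsto\varphi_v'(0)z$. Put $\Gamma=H_{\rm out}/F(E)\ge1$. This is the factor by which the gradient at the clean input overestimates the total gain. Only its logarithm will matter.

**Conventions.** Real arithmetic, evaluating an activation or an elementary function, and drawing a Poisson or Gamma variable have unit cost. We take $1/\varepsilon$ to be a sufficiently large integer, and $O_\varepsilon$ hides factors depending only on $\varepsilon$. High probability means $1-N^{-c}$ for any chosen constant $c$. We write $x=e^{\pm\beta}y$ for $e^{-\beta}y\le x\le e^\beta y$.

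### 3.1 Problem Setup

**Problem 1.** Given a concave network, find a feasible $S$ maximizing $F(S)$.

Call the optimum $\mathrm{OPT}$. Submodularity gives $\mathrm{OPT}\ge F(E)/N$.

**Remark 1.** Suppose, as in [1], that substitutions do not lower first-layer responses. Subtracting the clean activations removes all biases. A recurrent classifier of any hidden dimension, with nonnegative recurrent and output weights and concave nondecreasing activation, then becomes a concave network.

Max-pooling over per-word features is covered too. Suppose candidates $i_1,\dots,i_r$ exceed the clean pooled value by $d_1\ge\dots\ge d_r>d_{r+1}=0$. The pooled gain is $\sum_k(d_k-d_{k+1})\min(1,h_{i_1}+\dots+h_{i_k})$. Prefix sums compute it with size $O(r)$ and one nonlinear layer.

## 4 Theoretical Analysis

Problem 1 contains maximum coverage, so beating $1-1/e$ by a constant is NP-hard [22]. The question is how fast this ratio can be approached. Complete proofs are in the appendix.

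### 4.1 Limits of Gradients and of Submodularity Alone

**Proposition 1.** *Let $0<\gamma\le1/3$ and $m\le\gamma n$. Suppose an algorithm accesses a network only through its value and right partial derivatives at nonnegative real inputs. If its expected ratio is at least $3\gamma$ on all depth-two concave networks with $n$ candidates and size $O(n)$, then it makes at least $\gamma^2n/m$ queries.*

This access model includes the gradient-guided method of [1].

The Orthogonal Vectors hypothesis says that, for every $c>0$, no randomized algorithm decides in time $n^{2-c}\mathrm{poly}(d)$ whether two lists of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis [23].

**Proposition 2.** *Assume this hypothesis and fix $\gamma,c>0$. No $O(N^{2-c})$-time algorithm finds, with probability $2/3$, a $\gamma$-approximate attack on every constant-depth signed ReLU network whose gain is monotone and submodular. This holds even for $m=1$.*

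### 4.2 Almost-Linear-Time Attacks on Concave Networks

**Definition 1.** Let $\kappa=\varepsilon^3/N^2$. A *sweep* at a set $S\subseteq E$ returns numbers $(\hat F_i)_{i\in E}$ such that, with high probability,
$$|\hat F_i-F(i\mid S)|\le\varepsilon F(i\mid S)+\kappa F(E)\quad\text{for all }i.$$

**Proposition 3.** *With $O_\varepsilon(\log^4N)$ sweeps and $O_\varepsilon(N\log^4N)$ further time, one can find a feasible $S$ such that $F(S)\ge(1-1/e-O(\varepsilon))\mathrm{OPT}$ with high probability.*

**Theorem 1 (main result).** *For every concave network with given finite slopes $\varphi_v'(0)$, a sweep can be computed in time*
$$N\cdot\exp\!\big(O_\varepsilon(\sqrt L\log^4L)\big)\cdot\mathrm{polylog}(N\Gamma).$$
*Within the same bound, a $(1-1/e-\varepsilon)$-approximate solution of Problem 1 can be found with high probability. For fixed $\varepsilon,c>0$, the time is $N^{1+o(1)}$ whenever $L\le(\log N)^{2-c}$ and $\log\Gamma\le N^{o(1)}$.*

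A method that lost a constant factor per layer would have polynomial overhead already at depth $\log N$. Our proof instead recurses over $O_\varepsilon(\log^2L)$ Newton steps, each acting on all layers at once. Each step is a sum over paths. One branching process samples these paths for all candidates, and the importance weights that matter are at most $\exp(\tilde O(\sqrt L))$.

For many activations, the dependence on depth disappears. A function is *Bernstein* if
$$\varphi(z)=cz+\int_0^\infty(1-e^{-sz})\,\nu(ds)$$
for some $c\ge0$ and some measure $\nu$ with $\int\min(1,s)\,d\nu<\infty$. The shift $t\mapsto\varphi(z+t)-\varphi(z)$ is again Bernstein, with measure $e^{-sz}\nu(ds)$. By the correspondence between Bernstein functions and subordinators [15, Ch. 5], for all $g,z\ge0$ there is a random variable $Z_\varphi(g,z)\ge0$ with
$$\mathbb E\,e^{-tZ_\varphi(g,z)}=e^{-g(\varphi(z+t)-\varphi(z))}\qquad(t\ge0).\tag{1}$$

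| $\varphi(z)$ | $Z_\varphi(g,z)$ |
|---|---|
| $z$ | $g$ |
| $\log(1+z)$ | $\mathrm{Gamma}(g)/(1+z)$ |
| $1-e^{-z}$ | $\mathrm{Poisson}(ge^{-z})$ |
| $z/(1+z)$ | $\mathrm{Gamma}(\mathrm{Poisson}(g/(1+z)))/(1+z)$ |

**Theorem 2.** *Suppose all activations are Bernstein and the variables in (1) can be sampled in constant time. Then, at every depth, a sweep takes time $O_\varepsilon(N\log^2N)$. A $(1-1/e-\varepsilon)$-approximate attack can be found with high probability in time $O_\varepsilon(N\log^6N)$.*

## 5 Adversarial Examples via Discrete Backpropagation

### 5.1 Bernstein Activations

Backpropagation multiplies the signal $g$ at a node by $\varphi'(z)$. We replace this product by $Z_\varphi(g,z)$.

> **Algorithm 1: Random Backward Pass$(S,\lambda)$**
> 1. Evaluate the network on $S$. Set $g_{\rm out}=\lambda$ and $g_v=0$ elsewhere.
> 2. For each non-source $v$, in reverse topological order, draw $Z_v\sim Z_{\varphi_v}(g_v,z_v)$ and add $W_{vw}Z_v$ to $g_w$ for each input $w$ of $v$.
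> 3. Return $(g_i)_{i\in E}$.

We will show that $\mathbb E\,e^{-g_i}=e^{-\lambda F(i\mid S)}$ for every $i\notin S$.

### 5.2 Arbitrary Concave Activations

Activations such as $\tanh z$ and $\min(1,z)$ are not Bernstein. We first reduce to truncations.

**Lemma 1.** *Given $S$, one can build, in time and size $N'=N\,\mathrm{poly}(L/\varepsilon)\log(N\Gamma)$, a network with layers $V_0=E,V_1,\dots,V_L$ and a vector $G^*\ge0$ on $V_L$ as follows. Each non-source computes $h_v=\min(1,(Wh)_v)$ from the preceding layer, where $W$ is given by nonnegative linear circuits. On input $\{i\}$ with $i\notin S$,*
$$e^{-\varepsilon}F(i\mid S)-\kappa F(E)\le\langle G^*,h\rangle\le F(i\mid S).$$

For the rest of this subsection, all node values refer to this network on input $\{i\}$. We suppress their dependence on $i$.

**Softening the truncation.** Let $\psi_p(z)=z(1+z^p)^{-1/p}$ and $\psi_\infty(z)=\min(1,z)$. Write $h^p$ for the node values when every activation is $\psi_p$. Put $u=h^1$ and $\zeta=Wu$, so that $u_v=\zeta_v/(1+\zeta_v)$ at non-sources.

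**Lemma 2.** *For $1\le p\le p'\le\infty$, we have $h^p\le h^{p'}\le(L+1)^{1/p-1/p'}h^p$.*

The tangent to $\psi_p$ at $x$ is $z\mapsto a_p(x)+b_p(x)z$, where
$$a_p(x)=\alpha^{1+1/p},\qquad b_p(x)=(1-\alpha)^{1+1/p},\qquad\alpha=\frac{x^p}{1+x^p}.$$
With a small absolute constant $c_0>0$, set
$$P=\Big\lceil\frac{\ln(L+1)}\varepsilon\Big\rceil,\quad\eta=\frac1{50P},\quad J=\Big\lceil\frac{\ln(L+1)}\eta\Big\rceil,\quad K=2(L+1),\quad\tau=\frac{c_0\eta}{K^3}.$$
Let $1=p_0<\dots<p_J=P$ have equally spaced reciprocals. Let $\mathrm{cl}(x)$ be the point of $[\tau,1/\tau]$ nearest to $x$.

**Newton steps.** Put $y^0=u$. For $j\ge1$, write $x=Wy^{j-1}$ and $p=p_j$, and define
$$A_v=\frac{a_p(\mathrm{cl}\,x_v)}{\psi_1(\mathrm{cl}\,\zeta_v)},\qquad B_v=b_p(\mathrm{cl}\,x_v)\Big(\frac{1+\mathrm{cl}\,\zeta_v}{1+\tau}\Big)^2,\tag{2}$$
$$\tilde a_v=A_vu_v,\qquad\tilde b_v=\frac{B_v}{(1+\zeta_v)^2},\qquad y^j_v=\tilde a_v+\tilde b_v(Wy^j)_v .\tag{3}$$
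On sources, $y^j=u$ and $A=1$. Apart from the terms involving $\tau$, this replaces each activation by its tangent at the previous iterate.

**Lemma 3.** *For every $j$, we have $y^j=e^{\pm\eta}h^{p_j}$. For $j\ge1$ and every non-source $v$ with $u_v>0$,*
$$0\le1-\tilde b_v\le8\tilde a_v/y_v^j+1/L,\qquad A_v\le K,\qquad B_v\le e^{6u_v}.$$

**Sums over paths.** Let $G\ge0$ be a vector on $V_t$. For a path $\pi=(v_t,\dots,v_s)$ with $v_r\in V_r$ and $0\le s\le t$, put
$$\mu(\pi)=G_{v_t}u_{v_s}\prod_{r=s+1}^t\frac{W_{v_rv_{r-1}}}{(1+\zeta_{v_r})^2},\qquad X(\pi)=A_{v_s}\prod_{r=s+1}^tB_{v_r}.\tag{4}$$
Unrolling (3) gives $\langle G,y^j\rangle=\sum_\pi\mu(\pi)X(\pi)$. The next lemma is the source of the square root in Theorem 1.

**Lemma 4.** *For an integer $k\ge1$ and $R=K\exp(75\sqrt{kL})$,*
$$\sum_\pi\mu(\pi)\min(X(\pi),R)\ge(1-2^{-k})\langle G,y^j\rangle.$$

**Sampling the paths.** Place $\mathrm{Poisson}(\tau G_v)$ particles on each $v\in V_t$. A particle on a non-source $v$ draws $\xi\sim\mathrm{Exp}(1)$ and has $\mathrm{Poisson}(\xi W_{vw})$ children on each node $w$ of the next lower layer. This branching process does not depend on $i$.

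Set $\beta_j=\varepsilon(20L(P+3))^{j-J}$ and $k=\lceil\log_2(20/\beta_0)\rceil$, and take $R$ from Lemma 4. Let
$$Q=\lceil1000RL/(\tau\beta_0)\rceil,\qquad M=Q^7,\qquad D=Q^8.$$

> **Algorithm 2: $\mathrm{Est}_j(G)$, for $G\ge0$ on $V_t$**
> 1. Run the process $M$ times. For each $i$, let $\hat q$ be the fraction of runs in which no particle reaches $i$.
> 2. If $j\ge1$, perform $M$ independent trials as follows.
>    - **(a)** Choose $s\in\{0,\dots,t\}$ uniformly and run the process. Particles in layers $r\ge s$ receive independent uniform colors in $[D]$. Lower particles inherit their parent's color.
>    - **(b)** A *class* is a pair (node, color). Store only the size and total $\xi$ of each class. Give each nonempty class below layer $t$ a pointer to a parent class, drawn in proportion to the contributions to its Poisson mean.
>    - **(c)** For each layer $\max(s,1)\le r\le t$ and color $c$, let $n^{r,c}$ be the vector of class sizes. Call $\mathrm{Est}_{j-1}$ and $\mathrm{Est}_0$ on $W^\top n^{r,c}$.
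>    - **(d)** For each $i$ whose particles have exactly one color, follow pointers from that class to obtain colors $c_s,\dots,c_t$. Compute $\hat X$ from (2) and (4), using the two outputs for $(r,c_r)$ at $i$ in place of $\mathrm{cl}\,x_{v_r}$ and $\mathrm{cl}\,\zeta_{v_r}$. Candidate $i$ scores $(t+1)\min(\hat X,R)$. All other candidates score $0$.
> 3. For each $i$, return $1/\tau$ if $\hat q<e^{-3}$. Otherwise return $\mathrm{cl}(-\ln\hat q/\tau)$ if $j=0$, and $\mathrm{cl}(\text{mean score}/(\tau\hat q))$ if $j\ge1$.

The colors isolate the particles on a sampled path. This lets every candidate use the same recursive calls.

**Lemma 5.** *$\mathrm{Est}_j$ runs in time $N'Q^{O(j+1)}$. For each fixed $i$, its output is $e^{\pm\beta_j}\mathrm{cl}\langle G,y^j\rangle$ with probability at least $1-Q^{-4}$.*

### 5.3 Sweep-Guided Greedy Method

The attack has $1/\varepsilon$ stages. Each stage builds $1/\varepsilon$ disjoint blocks $T_c$ whose union is feasible. Let $U$ be the random union that includes each block built so far, including those of the current stage, independently with probability $\varepsilon$. Put $\Phi=\mathbb EF(U)$.

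Adding the pair $(i,c)$ means putting $i$ into the current block $T_c$. Its gain in $\Phi$ is
$$\varepsilon\,\mathbb EF(i\mid U\cup T_c).\tag{5}$$
There are at most $2^{1/\varepsilon^2}$ unions of blocks, so that many sweeps estimate (5) for all pairs. A pair is *available* if its position is unused in this stage and fewer than $m$ pairs have been added in this stage. It *passes a test* at level $\theta$ if it is available and its estimated gain is at least $\theta$.

> **Algorithm 3: Sweep-Guided Greedy**
> 1. In each stage, go through the levels $\theta=F(E)(1-\varepsilon)^l$, $l=0,1,\dots$, while $\theta\ge\varepsilon^2F(E)/N^2$. At each level, let $C$ be the set of pairs that pass a test. While $C\ne\emptyset$, run an *epoch*:
>    - Draw pairs from $C$ uniformly without replacement, adding each one that is available.
>    - Test after the first draw. After a test at $d$ draws, test again after $\max(1,\lfloor\varepsilon d\rfloor)$ more draws, or when $C$ is exhausted.
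>    - Once at most $(1-\varepsilon)|C|$ members of $C$ pass, replace $C$ by those members and end the epoch.
> 2. Average the indicator vectors of the feasible sets from all stages, and apply randomized pipage rounding.

## 6 Conclusion

Concave networks can be attacked with the optimal approximation ratio at almost the asymptotic cost of one gradient. The results are theoretical: the overhead in Theorem 1 is large at practical sizes, and the dependence on $\varepsilon$ is exponential. Algorithm 1, by contrast, is a small change to ordinary backpropagation. We leave open whether almost-linear time is possible for non-Bernstein activations at unrestricted depth, for example in long, wide $\tanh$ recurrent networks.

## A Proofs

### A.1 Proof of Proposition 1

Take one candidate per position, and let $T$ be a uniformly random $m$-subset of $[n]$. Put $\varphi_i(z)=z$ for $i\in T$, and $\varphi_i(z)=\min(z,\gamma)$ otherwise. The network is $F(x)=\min(m,\sum_i\varphi_i(x_i))$, and $\mathrm{OPT}=m$.

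If a query has at least $m/\gamma$ coordinates with $x_i\ge\gamma$, its value is $m$ and all right derivatives vanish. Otherwise the answer is determined by which of those coordinates lie in $T$. So $q$ queries, together with the output $S$, can be simulated by adaptively inspecting at most $qm/\gamma+m$ positions. By symmetry, the expected number of members of $T$ among these is at most $(qm/\gamma+m)m/n$. Hence
$$3\gamma m\le\mathbb EF(S)\le\gamma m+(qm/\gamma+m)m/n .$$
Since $m\le\gamma n$, this gives $q\ge\gamma^2n/m$. ∎

### A.2 Proof of Proposition 2

Let the lists be $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Let $T$ be the set of $i$ for which $a_i$ has an orthogonal partner, and fix an integer $k>1/\gamma$. On input $x=\mathbf 1_S$, compute the prefix sums $p_i=x_1+\dots+x_i$. For $1\le r\le k$, the value $s_{ir}=\mathrm{ReLU}(x_i-|p_i-r|)$ indicates that $i$ is the $r$-th member of $S$. Output
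$$\min\Big(1,\ \frac{p_n}k+\sum_{r\le k}\sum_{l\le n}\mathrm{ReLU}\Big(\sum_is_{ir}-\Big\langle\sum_is_{ir}a_i,\,b_l\Big\rangle\Big)\Big).$$
This ReLU network has size $O(knd)$ and four nonlinear layers. Its output equals $\min(1,|S|/k+|S\cap T|)$, which is monotone and submodular. If $T\neq\emptyset$, any $\gamma$-approximate singleton lies in $T$. Membership in $T$ can be checked in time $O(nd)$, so such an attack decides the instance. ∎

### A.3 Proof of Proposition 3

A stage has $O_\varepsilon(\log N)$ levels, each with $O_\varepsilon(\log N)$ epochs, each with $O_\varepsilon(\log N)$ tests. Every epoch ends, because a drawn pair is afterwards unavailable.

For the analysis, replace any inaccurate sweep by exact values. With high probability this changes nothing. A passing pair then has gain at least $(1-2\varepsilon)\theta$, and an available failing pair has gain at most $(1+3\varepsilon)\theta$. Gains and availability only decrease during a stage.

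Fix a stage. Let $\Phi^-$ be the initial value of $\Phi$, let $\Delta$ be its increase, and let $\Theta$ be the sum of the levels at which pairs were added.

*The stage gains about $\Theta$.* Call a pair *good* if it is available and has gain at least $(1-2\varepsilon)\theta$. Call a draw *safe* if, just before it, more than $(1-\varepsilon)|C|$ members of $C$ are good. Conditional on the past, a safe draw is good with probability at least $1-\varepsilon$.

The first draw of an epoch is safe. If a test does not end the epoch, all draws up to and including the next one are safe. So at most an $\varepsilon$ fraction of each epoch's draws are unsafe, and
$$\mathbb E\Delta\ge(1-2\varepsilon)(1-\varepsilon)^2\,\mathbb E\Theta.\tag{6}$$

*Comparison with an optimum $O$.* Fix $c$, and let $g_1\ge g_2\ge\cdots$ be the gains of the pairs $(o,c)$, $o\in O$, at the end of the stage. If $g_r>(1+3\varepsilon)\theta$, then at least $r$ of these pairs were unavailable when level $\theta$ ended. Since $O$ is feasible, at least $r$ pairs had been added by then.

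Thus either $g_r=O(\varepsilon^2F(E)/N^2)$, or the $r$-th added pair has level at least $(1-O(\varepsilon))g_r$. Summing, and using (5) and submodularity, we get for every $c$
$$(1+O(\varepsilon))\Theta+O(\varepsilon^2)\mathrm{OPT}\ge\sum_rg_r\ge\varepsilon\big(\mathrm{OPT}-\mathbb E_UF(U\cup T_c)\big).\tag{7}$$

Introducing the blocks of this stage one at a time and using submodularity gives $\Delta\ge\varepsilon\sum_c\mathbb E_U[F(U\cup T_c)-F(U)]$. So some $c$ has $\mathbb E_UF(U\cup T_c)\le\Phi^-+2\Delta$. Combining this with (6) and (7),
$$(1+O(\varepsilon))\,\mathbb E\Delta\ge\varepsilon(\mathrm{OPT}-\mathbb E\Phi^-)-O(\varepsilon^2)\mathrm{OPT}.$$
After $1/\varepsilon$ stages, $\mathbb E\Phi\ge(1-1/e-O(\varepsilon))\mathrm{OPT}$.

*Rounding.* Replace the inclusion of a whole block by independent inclusion of each member with probability $\varepsilon$. This cannot decrease $\mathbb EF(U)$: in a fixed order of the block, each member's marginal is now taken over a subset of its predecessors.

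Do this for all blocks. The elements become independent, and $i$ is present with probability at most $x_i$, where $x$ is the average in step 2. So the multilinear extension at $x$, which is the expectation of $F$ under independent inclusion with probabilities $x_i$, is at least $\Phi$.

This extension is convex along every direction $\mathbf 1_i-\mathbf 1_{i'}$ [21]. Repeatedly make a mean-zero transfer between two fractional coordinates so that one becomes integral. Do so first within positions, each of which has mass at most $1$, and then across positions. Round up the last fractional coordinate, if any. Since $\sum_ix_i\le m$, the result is feasible. This takes linear time and does not decrease the expected value.

Finally, apply Markov's inequality to $\mathrm{OPT}-F(S)\ge0$. One run achieves ratio $1-1/e-O(\varepsilon)$ with probability at least $\varepsilon$. Return the best of $O(\varepsilon^{-1}\log N)$ runs. ∎

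### A.4 Proof of Lemma 1

Let $Z_v$ be the pre-activation of $v$ on input $E$, and discard non-sources with $Z_v=0$. Replace $\varphi_v(z)$ by
$$f_v(z)=\varphi_v(z_v(S)+z)-\varphi_v(z_v(S)).$$
On input $\{i\}$, this network outputs $F(i\mid S)$, and its pre-activations lie in $[0,Z_v]$. Also $f_v'(0)\le\varphi_v'(0)$ and $\varphi_v'(0)Z_v\le H_v$.

Put $\lambda=1+\varepsilon/L$ and $\rho=\kappa/(L\Gamma)$. At each nonlinear node, interpolate $f_v$ linearly at $0$ and at $Z_v,Z_v/\lambda,Z_v/\lambda^2,\dots$, stopping at the first point below $\rho Z_v$. Extend by a constant beyond $Z_v$. The interpolant $\hat f_v$ is concave, so it is a nonnegative combination of $O((L/\varepsilon)\log(1/\rho))$ gates $\min(1,z/c)$. On $[0,Z_v]$ we have $\hat f_v\le f_v\le\lambda\hat f_v+\rho H_v$.

Concavity gives $f_v(t(z+z'))\le t(f_v(z)+f_v'(0)z')$ for $t\ge1$. By induction, at a node of depth $d$, the exact value $h_v$ and the interpolated value $\hat h_v$ satisfy
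$$\hat h_v\le h_v\le\lambda^d(\hat h_v+d\rho H_v).$$
At the output this gives the claimed error.

To obtain layers, put a copy of every source and every gate in each of $V_1,\dots,V_L$. A source copy repeats its previous value. A gate copy reads the preceding layer through the linear nodes, with gates absent from $V_0$ read as zero. A gate of depth $d$ is correct from layer $d$ onward. The output is a nonnegative linear form in layer $L$, whose coefficients $G^*$ are found by one backward pass. ∎

### A.5 Proof of Lemma 2

For $z>0$, we have $1/\psi_p(z)=\|(1,1/z)\|_p$. So $\psi_p$ increases with $p$, which gives the first inequality.

Put $s=1/p-1/p'>0$. For $t\ge1$, Hölder's inequality gives
$$\|(1,1/z)\|_p\le\|(1,t^s)\|_{1/s}\,\|(1,1/(t^sz))\|_{p'} .$$
That is, $\psi_{p'}(t^sz)\le(t+1)^s\psi_p(z)$. By induction, $h^{p'}\le(t+1)^sh^p$ on layer $t$. ∎

### A.6 Proof of Lemma 3

The formulas for the tangent give $a_p=\alpha\psi_p$ and $b_p(x)=a_p(1/x)$. They also give
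$$1-2/x\le a_p(x)\le\min(1,x^2),\qquad1-2x\le1-2\alpha\le b_p(x)\le\min(1,x^{-2}).\tag{8}$$
Both $\ln a_p$ and $\ln b_p$ are $(p+1)$-Lipschitz in $\ln x$.

We induct on $j$, the case $j=0$ being trivial. Where $u_v=0$, both $y^j_v$ and $h^{p}_v$ vanish. Fix a non-source $v$ with $u_v>0$ and drop the subscript. Put $z=(Wh^p)_v$, $h=\psi_p(z)$, $a=a_p(x)$ and $b=b_p(x)$. Lemma 2 and the induction hypothesis show that $x=e^{\pm2\eta}z$, that $x\ge\zeta/2$, and that any two of $\zeta,x,z$ are within a factor $K$.

*The bounds on $\tilde b$ and $B$.* Since $1+\mathrm{cl}\,\zeta\le(1+\tau)(1+\zeta)$, we have $\tilde b\le1$. If $\zeta\le1$, then $B\le(1+\zeta)^2\le e^{4u}$. If $\zeta>1$, then $\mathrm{cl}\,x\ge\frac12\mathrm{cl}\,\zeta$, and (8) gives $B\le16\le e^{6u}$.

*The tangent error.* Since $a_p'(w)=-w\psi_p''(w)$,
$$0\le a+bz-h=\int_x^z\Big(\frac zw-1\Big)a_p'(w)\,dw\le(e^{2\eta}-1)(e^{2\eta(p+1)}-1)\,a\le\frac\eta4\,a.\tag{9}$$
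The error is a small fraction of the intercept. This is why it will not accumulate over layers.

*The clamping error.* We claim that
$$|\tilde a-a|+|\tilde b-b|z=O(K^2\tau)\,h.\tag{10}$$

- If $x,\zeta\in[\tau,1/\tau]$, then $\tilde a=a$ and $\tilde b=b/(1+\tau)^2$. Also $bz\le h$ by (9).
- If $\min(x,\zeta)<\tau$, then $x,\zeta,z$ and their clamps are at most $K\tau$, and $h\ge z/2$. By (8), $a\le2K\tau z$ and $\tilde a\le2K^2\tau u$, where $u\le h$. Both $b$ and $\tilde b$ lie in $[1-4K\tau,1]$.
- If $\max(x,\zeta)>1/\tau$, then $x,\zeta,z$ and their clamps are at least $1/(K\tau)$, and $h\ge1/2$. By (8), both $a$ and $\tilde a$ are $1\pm O(K\tau)$. Moreover $bz\le2K\tau$ and $\tilde bz\le16z/\zeta^2\le16K^2\tau$.

Each case gives (10). Choose $c_0$ so that its right side is at most $\omega h$, where $\omega=\eta/(4L)$. With (9), this yields
$$\tilde a+\tilde bz\ge(1-\omega)h,\qquad(1-\eta/4)\tilde a+\tilde bz\le(1+\omega)h.$$
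By induction on the layer $t$, we get $y^j\ge(1-\omega)^th^p$ and $(1-\eta/4)y^j\le(1+\omega)^th^p$. Hence $y^j=e^{\pm\eta}h^p$. In particular $A\le y^j/u\le K$.

*The bound on $1-\tilde b$.* In the first case, $1-\tilde b\le2\alpha+2\tau$ and $\tilde a/y^j=\alpha\psi_p(x)/y^j\ge\alpha/4$. In the second, $1-\tilde b\le4K\tau\le1/L$. In the third, $\tilde a/y^j\ge1/4$. The stated bound follows in each case. ∎

### A.7 Proof of Lemma 4

Write $y=y^j$ and $Y=\langle G,y\rangle$, and assume $Y>0$. Consider a Markov chain that starts at $v$ with probability $G_vy_v/Y$. At a non-source $v$, it stops with probability $\tilde a_v/y_v$ and moves to $w$ with probability $\tilde b_vW_{vw}y_w/y_v$. It also stops on reaching a source. Its path equals $\pi$ with probability $\mu(\pi)X(\pi)/Y$. So it suffices to prove $\Pr[X>R]\le2^{-k}$.

Track the potential $\rho_v=u_v/y_v$, which lies in $[u_v/2,2]$ by Lemma 3. Set the potential to zero after stopping at a non-source. From a non-source $v$, the expected next potential is $\tilde b_v\zeta_v/y_v=\rho_v\tilde b_v(1+\zeta_v)$.

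We have $u_v\le\min(\zeta_v,1)\le\tilde b_v\zeta_v+(1-\tilde b_v)$. So the expected increment is
$$\rho_v\big(\tilde b_v\zeta_v-(1-\tilde b_v)\big)\ge\rho_v\big(u_v-2(1-\tilde b_v)\big)\ge\tfrac12u_v^2-4(1-\tilde b_v).$$

In the rest of the proof, sums run over the visited non-sources. The final potential is at most $1$. The stopping probabilities have expected sum at most $1$, so Lemma 3 gives $\mathbb E\sum(1-\tilde b_v)\le9$. Therefore, from every starting node,
$$\mathbb E\sum u_v^2\le74 .$$

By Markov's inequality, this sum exceeds $148$ with probability at most $1/2$. Each term is at most $1$. Restarting the count after each such crossing gives $\Pr[\sum u_v^2>150k]\le2^{-k}$. Outside this event, Cauchy–Schwarz gives $\sum u_v\le\sqrt{150kL}$. Lemma 3 then gives $X\le K\exp(6\sum u_v)\le R$. ∎

### A.8 Proof of Lemma 5

*Implementation.* Given the totals of $\xi$ in one layer, the class sizes in the next are independent Poisson variables. Their means are obtained by applying $W^\top$ once per color. The total of a class of size $n$ is $\mathrm{Gamma}(n)$.

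To draw pointers, traverse the linear circuit backward. Each circuit node copies the class label of one of its consumers, chosen in proportion to the mass received from it. Every pointer then has the required marginal law, and different layers use independent randomness.

A trial thus costs $O(DN')$ time and at most $2LD$ recursive calls. This proves the time bound.

In the full process, condition on all class sizes and totals. By Poisson splitting, particles choose their parent classes independently, with the pointer probabilities. A pointer chain uses one pointer per layer. So, for fixed $i$, we may couple the chain to be the sequence of ancestral classes of a uniformly chosen particle in its starting class.

*The sampled path.* Call a particle *live* if it is on $i$ or has a descendant on $i$. By induction, a particle on $v$ is live with probability $1-\mathbb Ee^{-\xi\zeta_v}=u_v$. So no particle reaches $i$ with probability $q=e^{-\tau\langle G,u\rangle}$.

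Consider a property of subtrees that implies liveness and has probability $f$ at $w$. The probability that a particle on $v$ has exactly one live child, which is on $w$ and has this property, is
$$\mathbb E[\xi W_{vw}fe^{-\xi\zeta_v}]=W_{vw}f/(1+\zeta_v)^2.$$
Let $\mathcal E$ be the event that layer $s$ has exactly one live particle. Iterating the last formula shows that, given $s$, the event $\mathcal E$ occurs with ancestral path $\pi$ with probability $\tau q\mu(\pi)$.

Define the *ideal score* as $(t+1)\min(X(\pi),R)$ on $\mathcal E$, and as $0$ otherwise. By Lemma 4, its mean lies between $(1-2^{-k})\tau qY$ and $\tau qY$, where $Y=\langle G,y^j\rangle$.

*The actual score.* Let $j\ge1$, and assume the lemma for smaller indices. There are three bad events.

1. Layer $s$ has at least two live particles, all of one color. This has probability at most $1/D$.

2. The event $\mathcal E$ holds, and in some layer $r\ge\max(s,1)$ the non-live particles sharing the live particle's color have total $\zeta$ above $Q^{-4}$. To bound this, condition on the positions of the particles in layer $r$, with values $\zeta_1,\zeta_2,\dots$. Particle $l$ is the only live one with probability $\zeta_l/\prod_{l'}(1+\zeta_{l'})$. Hence the expected total in question is at most
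$$\frac1D\cdot\frac{\sum_{l\ne l'}\zeta_l\zeta_{l'}}{\prod_l(1+\zeta_l)}\le\frac2D.$$
By Markov's inequality and a union bound, the event has probability at most $2LQ^{-4}$.

3. One of the at most $2L$ recursive outputs used for $i$ is inaccurate. The calls use fresh randomness, so this has probability at most $2LQ^{-4}$.

Together these have probability at most $Q^{-3}$. Scores lie in $[0,Q]$, so the bad events affect the mean by $O(Q^{-2})$.

Suppose no bad event occurs. If $\mathcal E$ fails, both scores vanish. If $\mathcal E$ holds, the pointers recover the colors along $\pi$. The calls for $(r,c_r)$ estimate the clamped sums of $x$ and of $\zeta$ over the particles of that color. Since $x\le K\zeta$, non-live particles add at most $KQ^{-4}\le\beta_0\tau$ to either sum. The outputs are therefore $e^{\pm2\beta_{j-1}}\mathrm{cl}\,x_{v_r}$ and $e^{\pm2\beta_{j-1}}\mathrm{cl}\,\zeta_{v_r}$.

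By the Lipschitz bounds following (8), each factor in (2) has logarithmic error at most $2(P+3)\beta_{j-1}$. There are at most $L$ such factors. So the score is $e^{\pm\beta_j/10}$ times the ideal score.

*Averaging.* By Hoeffding's inequality, $\hat q$ and the mean score are both within $Q^{-2}$ of their expectations, except with probability at most $4e^{-2Q}\le Q^{-4}$. Assume they are.

If $\hat q<e^{-3}$, then $q<e^{-2}$. So $Y\ge\langle G,u\rangle/2>1/\tau$, and the output is exact.

Otherwise $|\ln\hat q-\ln q|\le30Q^{-2}$. For $j=0$, the unclamped output is $Y\pm\beta_0\tau/4$. For $j\ge1$, the estimates above and the choice of $Q$ show that it is $e^{\pm\beta_j/2}Y\pm\beta_0\tau/4$. Clamping increases neither additive nor logarithmic distances, and clamped values are at least $\tau$. So the output is $e^{\pm\beta_j}\mathrm{cl}\,Y$. ∎

### A.9 Proof of Theorem 1

Apply Lemma 1, and for $i\notin S$ put $Y=\langle G^*,y^J\rangle$. Lemmas 1–3 give $Y\le2F(E)$ and
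$$|Y-F(i\mid S)|\le O(\varepsilon)F(i\mid S)+\kappa F(E).$$

For $\lambda=2^l/F(E)$ with $0\le l\le\lceil\log_2(1/\kappa)\rceil$, run $\mathrm{Est}_J(\lambda G^*)$ independently $O(\log N)$ times and take coordinatewise medians. By Lemma 5, with high probability every median is $e^{\pm\varepsilon}\mathrm{cl}(\lambda Y)$.

For each $i\notin S$, take the first $\lambda$ whose median is at least $1$, and return that median divided by $\lambda$. At this scale $\lambda Y\in[1/2,4]$, so the clamp is inactive. If there is no such $\lambda$, then $Y\le2\kappa F(E)$, and we return $0$. We also return $0$ for $i\in S$. After rescaling $\varepsilon$ by a constant, this is a sweep.

For the running time, $J=O_\varepsilon(\log^2L)$, and both $k$ and $\log(1/\beta_0)$ are $O_\varepsilon(\log^3L)$. Thus $\log Q=O_\varepsilon(\sqrt L\log^{3/2}L)$, and
$$N'Q^{O(J)}\le N\log(N\Gamma)\exp\!\big(O_\varepsilon(\sqrt L\log^4L)\big).$$
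Proposition 3, with one more rescaling of $\varepsilon$, gives the attack. ∎

### A.10 Proof of Theorem 2

Fix $i\notin S$, and let $\Delta_v=h_v(S\cup\{i\})-h_v(S)\ge0$. During Algorithm 1, let $\Psi=\sum_vg_v\Delta_v$, summed over the nodes not yet processed.

Put $t=(W\Delta)_v$. Processing $v$ replaces the term $g_v(\varphi_v(z_v+t)-\varphi_v(z_v))$ of $\Psi$ by $tZ_v$. By (1), $e^{-\Psi}$ is a martingale. Initially $\Psi=\lambda F(i\mid S)$, and finally $\Psi=g_i$. Hence
$$\mathbb E\,e^{-g_i}=e^{-\lambda F(i\mid S)}.$$

Use the scales $\lambda$ from A.9. At each scale, average $e^{-g_i}$ over $O_\varepsilon(\log N)$ passes. With high probability, all averages have additive error at most $\varepsilon/100$.

For each $i\notin S$, take the first scale whose average is at most $1/2$. There $\lambda F(i\mid S)\in[0.6,1.5]$, so $-\ln(\text{average})/\lambda$ has relative error at most $\varepsilon$. If there is no such scale, then $F(i\mid S)\le\kappa F(E)$, and we return $0$. We also return $0$ for $i\in S$.

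This is a sweep in time $O_\varepsilon(N\log^2N)$. Proposition 3, after rescaling $\varepsilon$, gives the attack. ∎
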